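\documentclass[11pt,reqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\bff}{\mathbf f}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\textnormal{E}}
\newcommand{\cR}{\mathcal R}
\newcommand{\tp}{\tau^{\textnormal{Page}}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textsc{Page-Type Monitoring of Linear Regressions\\[1mm] with and without Feedback:\\[1mm] The Asymptotic Minimax Loss\\[2mm] for Sub-Gaussian Errors}}
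\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Sequential tests for a break in a regression parameter are usually justified for regressors that are stationary or independent of the errors. We study open-end monitoring when a fixed number $p\ge2$ of regressors may depend on the past in any way. The errors are conditionally sub-Gaussian with known scale. A procedure is judged by the misfit of the best constant-parameter model that builds up before the alarm. Let the regressors and the change be bounded, let the training sample of size $m$ be non-degenerate, and let the change occur within $N$ monitoring steps. For horizons $2(m+N)\le n\le\exp(m^{1/4})$, the smallest misfit that can be guaranteed with probability tending to one is
\[
2\log N+(p-1)\log n+(p-1)\log(1+N/m)+O\big(\sqrt{\log n\,\log\log n}\,\big).
\]
For exogenous regressors, and errors whose variance matches their scale, it is $2\log N$ to the same accuracy. One Page-type procedure attains both values, and it keeps its level in finite samples for all predetermined regressors. Protection against feedback is therefore free up to the remainder term, although feedback that is actually present can multiply the loss for late changes by $p$. We also show that this protection must cost a term of order $\sqrt{\log n}$ on some deterministic design.

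\vspace{4mm}
\noindent{\em Abbreviated Title:} Monitoring regressions with and without feedback
\end{abstract}

\section{Introduction}\label{sec1}

A fitted regression model is kept in use until there is evidence that its parameters have changed. Until then, each new observation adds to the error made by relying on it. In asset pricing this error is mispricing. The regressors of such models often react to the responses: they contain lagged responses, or prices and controls set by agents who see the same data as the statistician. How much misfit must any monitoring procedure let pass, as a function of the time of change? And how does the answer depend on this feedback?

Monitoring with a training sample and a controlled probability of a false alarm goes back to \citet{CSW}, \citet{HHKS} and \citet{AHHK}; see \citet{AK} for a review. Our starting point is \citet{F}, who used the idea of \citet{Page} to make the reaction less dependent on the time of change. He assumes stationary regressors that are independent of the errors. His detector based on residuals requires that the change is not orthogonal to the mean regressor, and he turns to squared residuals to cover that case. Related detectors are due to \citet{KW} and \citet{GKD}. Their delays grow polynomially for changes that are not early. For a change in the mean, logarithmic delays were obtained by \citet{Yu} and \citet{BK}. \citet{SR} give first-order optimal detectors for unknown pre- and post-change distributions, and \citet{BKL} treat nonparametric regression up to logarithmic factors. These results do not address arbitrary feedback.

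Regression under arbitrary feedback has mainly been studied as a problem of estimation. The bounds of \citet{LW} and \citet{APS} involve the logarithm of the determinant of the design matrix. \citet{Kh} and \citet{La} showed that a logarithmic loss is unavoidable there.

We determine the minimax loss of the monitoring problem with its exact leading constants, including its dependence on the time of change and on the size of the training sample. One procedure has level $\alpha$ for all predetermined regressors (Theorem \ref{T1}). It is asymptotically minimax under feedback for regressors of at most polynomial size (Theorems \ref{T2} and \ref{T3}). For bounded exogenous regressors it is also minimax, up to the remainder term, among procedures that are told that there is no feedback (Theorems \ref{T4} and \ref{T5}). The optimality statements need a fixed dimension, a bounded change, a non-degenerate training sample and a horizon $n\le\exp(m^{1/4})$.

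Our errors are sub-Gaussian martingale differences with known scale, and in Theorem \ref{T4} their variance must nearly match that scale. On the errors we therefore assume more than \citet{F}. The procedure is built to attain the bounds, and we make no claim about its speed in small samples.

Several ingredients are known. Testing each candidate parameter from weighted starting points, and stopping when no candidate is left, follows \citet{ShR} and \citet{SR}. Our first test is the mixture martingale of \citet{PKL} and \citet{APS}. The second combines the quadratic potential of \citet{LW} with a shortened Newton step, as in \citet{HAK}, whose gain comes from square-root filtering \citep{WH}. The least favorable design uses stochastic approximation \citep{LR} in the form of the feedback code of \citet{SK}. Two further devices combine these into a sharp result. Tests are restarted when the design has grown, which keeps the costs of the unknown time of change and of the unknown parameters additive. They are also restarted at the records of Page's statistic, where a third test, valid under feedback, confirms the signal quickly if there is no feedback.

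Section \ref{sec2} sets out the model and the loss. The procedure and the results follow in Section \ref{sec3}. Section \ref{sec4} describes the least favorable regression, and all proofs are collected in Section \ref{sec5}.

\section{Model description and assumptions}\label{sec2}

We observe $(\bx_i,y_i)\in\mathbb R^p\times\mathbb R$, where $p\ge2$ is fixed and
\[
y_i=\bx_i^T\bbeta_i+\eps_i,\qquad 1\le i<\infty .
\]
The $\bbeta_i$ are non-random, and $\bbeta_i=\bbeta_0$ for $i\le m$ with $\bbeta_0$ unknown. The hypotheses are
\begin{align*}
H_0:\quad&\bbeta_i=\bbeta_0\text{ for all }i,\\
H_A:\quad&\bbeta_i=\bbeta_0\text{ for }i\le\nu=m+k^*-1\text{ and }\bbeta_i=\bbeta_*\text{ for }i>\nu,
\end{align*}
with $k^*\ge1$ and $\bDelta=\bbeta_*-\bbeta_0\ne\mathbf 0$. A procedure is a stopping time $\tau>m$ of the observations. Throughout, there is a filtration $(\mathcal F_i)_{i\ge0}$ such that
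\begin{align}
&\bx_i\text{ is $\mathcal F_{i-1}$-measurable and }\eps_i\text{ is $\mathcal F_i$-measurable},\tag*{\bf(A.1)}\label{A1}\\
&\E\big(e^{\lambda\eps_i}\mid\mathcal F_{i-1}\big)\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag*{\bf(A.2)}\label{A2}
\end{align}
Thus the responses have been divided by a known bound on the scale of the errors. Assumption \ref{A1} allows lagged responses, trends, unit roots and control rules of any kind.

Write $|\mathbf v|$ for the Euclidean norm, $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^T\mathbf M\mathbf v$, and $\bB_{s,t}=\sum_{s<i\le t}\bx_i\bx_i^T$. The \emph{misfit} at time $t$ is
\[
D_t=\min_{\bb}M_t(\bb),\qquad M_t(\bb)=\sum_{i\le t}\big(\bx_i^T(\bbeta_i-\bb)\big)^2 .
\]
It is the cumulative squared error of the best model with a constant parameter. For a fixed design it is the noncentrality parameter of the Chow test at the true break. It vanishes for $t\le\nu$ and is nondecreasing. The \emph{loss} of a procedure up to time $n$ is the largest misfit that passes without an alarm,
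\[
L_n(\tau)=D_{(\tau-1)\wedge n}.
\]

Fix $\alpha\in(0,1)$ and $K\ge3p$. All limits are taken as $m\to\infty$, with integers $N\ge1$ and $n$ and a number $R$ that may depend on $m$ and satisfy
\begin{equation}\label{range}
2(m+N)\le n\le\exp(m^{1/4}),\qquad K\le R\le n^K .
\end{equation}
We abbreviate
\[
\ell=\log n,\qquad r=\sqrt{\ell\log\ell}.
\]
Let $\mathcal P$ be the class of all models that satisfy \ref{A1}, \ref{A2} and $H_A$ with $k^*\le N$ and $|\bDelta|\le K$. Losses are evaluated on the event
\[
\cR=\Big\{\max_{i\le n}|\bx_i|\le R,\quad \bB_{0,m}\ge(m/K)\bI\Big\}.
\]
No lower bound is imposed on the design after the training period. The exogenous class $\mathcal P_{\rm ex}\subset\mathcal P$ is defined by two further conditions:
\begin{align}
&\text{all }\bx_i\text{ are $\mathcal F_0$-measurable},\tag*{\bf(A.3)}\label{A3}\\
&\E(\eps_i^2\mid\mathcal F_{i-1})\ge1-\ell^{-1/2}\quad\text{for all }i.\tag*{\bf(A.4)}\label{A4}
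\end{align}
They hold, for example, for i.i.d.\ standard normal errors and any regressors independent of them.

\section{Sequential testing procedures and asymptotic results}\label{sec3}

All our tests are built from one recursion. Fix a starting time $s\ge0$, a positive definite matrix $\bV$, a vector $\be_s$ and gains $g_t$. For a real sequence $u=(u_t)$ put $\bV_t=\bV+\bB_{s,t}$ and, for $t>s$,
\begin{align}
&h_t=\bx_t^T\bV_t^{-1}\bx_t,\qquad a_t=\bx_t^T\be_{t-1},\qquad
\be_t=\be_{t-1}+g_t\bV_t^{-1}\bx_t(u_t-a_t),\label{rec}\\
&\Phi_t=\|\be_t\|_{\bV_t}^2,\qquad \Lambda_t=\log(\det\bV_t/\det\bV).\notag
\end{align}
If $g_t\equiv1$ and $\be_s=\mathbf0$, then $\be_t$ is the ridge estimator and $\Phi_t=\|\sum_{s<i\le t}\bx_iu_i\|^2_{\bV_t^{-1}}$. There are three types of statistics $Z_{s,t}(u)$. In their definition $j,l\ge0$ are integers, $\bz\in\mathbb Z^p$, and $\eta\in\{1/4,1/8,\ldots\}$.

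\medskip\noindent
\emph{Type I} (index $j$). Take $g_t\equiv1$, $\be_s=\mathbf0$, $\bV=2^j\bI$ and
\[
Z_{s,t}=\tfrac12(\Phi_t-\Lambda_t).
\]
\emph{Type II} (indices $\log_2\eta,j,l,z_1,\ldots,z_p$). Let $\bV_{s,j,l}=2^j\bI+\bB_{k,s}$, where $k$ is the smallest element of $\{0,\ldots,s\}$ with $\log\det(\bI+2^{-j}\bB_{k,s})\le l$. Take $\bV=\bV_{s,j,l}$, $\be_s=\bV^{-1/2}\bz$ and
\[
g_t=\eta+\frac{1-\eta}{1+\sqrt{1-h_t}},\qquad
Z_{s,t}=\frac\eta4\Big(\Phi_t-|\bz|^2-\big(\tfrac14+7\eta\big)\Lambda_t\Big).
\]
\emph{Type III} (index $\log_2\eta$). Take $g_t\equiv1$, $\be_s=\mathbf0$, $\bV=\bI$ and
\begin{align*}
&Z_{s,t}=\eta\big(\Phi_t+(1-4\eta)G_t-(1+4\eta)H_t\big),\\
&G_t=\sum_{s<i\le t}(1-h_i)a_i^2,\qquad H_t=\sum_{s<i\le t}h_i .
\end{align*}
A label $\iota$ consists of a type and its integer indices. Its weight is $\omega_\iota=\frac13\prod_a\{3(1+|a|)^2\}^{-1}$, the product running over these indices. Then $\sum_\iota\omega_\iota\le1$.

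The starting times receive weights that depend on the data. With the residuals $\hat\eps_i(\bb)=y_i-\bx_i^T\bb$, define Page's statistic $\widehat Q_P$ by
\begin{align*}
Q_{s,t}(\bb)&=\Big\|\sum_{s<i\le t}\bx_i\hat\eps_i(\bb)\Big\|^2_{(\bI+\bB_{s,t})^{-1}},\\
\widehat Q(s,t)&=\min_{\bb}\{Q_{0,s}(\bb)+Q_{s,t}(\bb)\},\qquad
\widehat Q_P(t)=\max_{m\le s<t}\widehat Q(s,t).
\end{align*}
For $s\ge m-1$ consider the nondecreasing sequences
\begin{align*}
&\Gamma^1_s=\log(s-m+2),\qquad
\Gamma^2_s=\lfloor\log\det(\bI+\bB_{0,s+1})\rfloor,\\
&\Gamma^3_s=\big\lfloor\max_{m<t\le s}\widehat Q_P(t)\big\rfloor,
\end{align*}
where $\max\emptyset=0$. Put $w_0=1/4$, $w_s=0$ for $0<s<m$, and
\[
w_s=\frac14\sum_{a=1}^3\Big(\frac1{1+\Gamma^a_{s-1}}-\frac1{1+\Gamma^a_s}\Big),\qquad s\ge m .
\]
Then $w_s$ is $\mathcal F_s$-measurable and $\sum_sw_s\le1$. Every monitoring time gets a small weight. Large weights go to the times at which the design has grown or Page's statistic sets a new integer record. The detector and the stopping time are
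\begin{align*}
\widehat Z_P(t)&=\inf_{\bb}\ \sup_{\iota}\ \max_{0\le s<t'\le t}\big\{Z^\iota_{s,t'}(\hat\eps(\bb))+\log(w_s\omega_\iota)\big\},\\
\tp&=\inf\{t>m:\widehat Z_P(t)>\log(1/\alpha)\},
\end{align*}
with $\log0=-\infty$ and $\inf\emptyset=\infty$. The detector is measurable, since on each closed ball of vectors $\bb$ the infimum is the limit of the minima obtained from finitely many labels. The procedure does not use $N$, $n$, $R$ or $K$.

\begin{theorem}\label{T1}
Let \ref{A1} and \ref{A2} hold. Under $H_0$ we have $P(\tp<\infty)\le\alpha$ for every $m$.
\end{theorem}

The minimax loss under feedback is described by
\[
D^*=2\log N+(p-1)\log(nR^2)+(p-1)\log\big((1+N/m)R^2\big).
\]
In all statements the positive constants $c,C,C_1$ depend only on $p$, $K$ and $\alpha$.

\begin{theorem}\label{T2}
Let \eqref{range} hold. There is a constant $C$ such that
\[
\sup_{P\in\mathcal P}P\big(\cR,\ L_n(\tp)>D^*+Cr\big)\longrightarrow0 .
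\]
\end{theorem}

No procedure does better, even one that knows $N$, $n$ and the feedback rule.

\begin{theorem}\label{T3}
Let \eqref{range} hold and let the errors be i.i.d.\ standard normal. There are constants $c,C$ and, for each large $m$, a rule that computes $\bx_i$ from $y_1,\ldots,y_{i-1}$, with the following property. If procedures $\tau=\tau(m)$ satisfy $\limsup P(\tau\le n)\le\alpha$ under this rule with $\bbeta_i\equiv\mathbf0$, then under the same rule
\[
\liminf_{m\to\infty}\ \sup_{\bbeta_0,\ |\bDelta|\le K,\ k^*\le N}P\big(\cR,\ L_n(\tau)\ge D^*-Cr\big)\ge c .
\]
\end{theorem}

The first term of $D^*$ pays for the unknown time of change. The second is misfit that feedback can hide after the change. The third is misfit that it can hide before the change, because the training sample leaves $\bbeta_0$ uncertain. Without feedback, the same stopping time avoids the last two terms.

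\begin{theorem}\label{T4}
Let \eqref{range} hold. There are constants $C_1,C$ such that, with $t_1=\inf\{t:D_t\ge2\log N+C_1r\}\wedge n$,
\[
\sup_{P\in\mathcal P_{\rm ex}}P\big(\cR,\ L_n(\tp)>D_{t_1}+Cr\big)\longrightarrow0 .
\]
If $R=K$, the same holds with $D_{t_1}$ replaced by $2\log N$.
\end{theorem}

For large regressors the bound thus includes the overshoot of $D_t$ at the single observation $t_1$. The next theorem shows that $2\log N$ is the right leading term, and that the remainder $r$ is optimal up to the factor $\sqrt{\log\log n}$.

\begin{theorem}\label{T5}
Let \eqref{range} hold with $R=K$ and let the errors be i.i.d.\ standard normal.
\begin{enumerate}[a)]
\item There are a constant $C$ and a deterministic design in $\cR$ with the following property. If $\limsup P(\tau\le n)\le\alpha$ for this design and $\bbeta_i\equiv\mathbf0$, then
\[
\liminf_{m\to\infty}\ \sup_{\bbeta_0,\ |\bDelta|\le K,\ k^*\le N}P\big(L_n(\tau)\ge2\log N-Cr\big)\ge1-\alpha .
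\]
\item Suppose that $P(\tau\le n)\le\alpha$ under $H_0$ whenever \ref{A1} and \ref{A2} hold. Then for large $m$ there are a deterministic design in $\cR$ and a change with $k^*=1$ and $|\bDelta|\le K$ for which
\[
P\big(L_n(\tau)\ge\tfrac12(1-\alpha)\sqrt{\log n}\,\big)\ge\tfrac14(1-\alpha).
\]
\end{enumerate}
\end{theorem}

The loss in part b) is caused by the demand for validity under feedback. A procedure that may assume exogeneity can keep the loss from an immediate change at $O(\log\log n)$; see the end of Section \ref{pT4}. Table \ref{tab} compares the two settings for early, intermediate and late changes.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Range of change times&Exogenous&Feedback\\
\midrule
$N=1$&$o(\log n)$&$(p-1)\log n$\\
$N\asymp m\asymp n$&$2\log n$&$(p+1)\log n$\\
$N\asymp n$, $\log m=o(\log n)$&$2\log n$&$2p\log n$\\
\bottomrule
\end{tabular}
\caption{Leading term of the minimax loss for bounded regressors under \eqref{range}. The procedure $\tp$ attains every entry.}\label{tab}
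\end{table}

If the design is stable after the change, the bound on the misfit becomes a bound on the delay. Lagged responses are allowed here.

\begin{corollary}\label{C1}
Consider models in $\mathcal P$ with a fixed $\bDelta$, with $N=k^*$ and $n=2(m+k^*)$, such that \eqref{range} holds and $P(\cR)\to1$. Let $\bC$ be positive definite, $\kappa>0$ and
$d=\lceil(2\log k^*+\kappa\log n)/\bDelta^T\bC\bDelta\rceil$.
If $\bB_{\nu,\nu+d}/d\to\bC$ in probability, then $P(\tp\le\nu+d)\to1$.
\end{corollary}

\section{A least favorable regression}\label{sec4}

The rule of Theorem \ref{T3} describes an agent who runs Page's chart with a slightly lower threshold than the statistician can afford. When the chart signals, the agent steers the regressors so that the conditional mean of the response returns to zero. In the language of \citet{F}, the agent makes the change orthogonal. The remaining increase in variance is too small to be seen in squared residuals.

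A \emph{regulator} with scale $\gamma\in(0,1]$ and amplitude bound $R_0\ge1$ starts from $J_0=\ell^2$ and $v_0=0$. It processes its observations $y_1,y_2,\ldots$ by
\begin{align*}
&A_t=\min\{R_0,\ \sqrt{J_{t-1}}/(\gamma\ell)\},\qquad J_t=J_{t-1}+\gamma^2A_t^2,\\
&v_t=v_{t-1}+\gamma A_ty_t/J_t .
\end{align*}
Let $q=p-1$, let $\bff_1,\ldots,\bff_q$ be the unit vectors of $\mathbb R^q$, and put
\[
R_0=R/3,\quad \gamma_0=(m\ell)^{-1/2},\quad m_1=m+\lfloor N/2\rfloor,\quad N_1=\lfloor N/\ell\rfloor .
\]
The rule has four stages.

\medskip\noindent
\emph{Stage 0.} The first $\lfloor m/2\rfloor$ regressors cycle through the $2q$ points $(\bff_j,\pm1)$. This gives $\bB_{0,m}\ge(m/K)\bI$ for large $m$.

\smallskip\noindent
\emph{Stage 1.} The remaining times up to $m_1$ are split into $q$ blocks whose lengths differ by at most one. In block $j$ a new regulator with scale $\gamma_0$ is run, and the regressor at its step $t$ is $A_t(\bff_j,v_{t-1})$. Let $v^\circ$ be the final value of the first regulator.

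\smallskip\noindent
\emph{Stage 2.} The regressor is $(\bff_1,v^\circ)$ for $T\wedge N_1$ steps, where
\[
T=\inf\Big\{t\ge1:\max_{0\le s<t}\sum_{s<i\le t}\big(y_{m_1+i}-\tfrac12\big)\ge c_N\Big\},\qquad c_N=\log(N_1/C_\alpha).
\]
The constant $C_\alpha\ge1$ is chosen in the proof. This stage is omitted if $N\le\ell^2$.

\smallskip\noindent
\emph{Stage 3.} There are $q$ blocks of $\lfloor n/(2q)\rfloor$ steps. In block $j$ a new regulator with scale $1$ is run, and the regressor at its step $t$ is $A_t(\bff_j,1+v_{t-1})$.

\medskip\noindent
Stage 3 ends at a stopping time $n'\le n$. Afterwards the regressor is $(\bff_1,1)$. The parameters that are hard to detect are
\begin{equation}\label{prior}
\bbeta_0=\gamma_0(\zeta_1,\ldots,\zeta_q,-1)^T,\qquad \bbeta_*=(1+\zeta_1',\ldots,1+\zeta_q',-1)^T,
\end{equation}
with independent $N(0,\ell^{-2})$ variables $\zeta_j,\zeta_j'$.

For $R=K$ the proof also works with $R_0=1$. Then $A_t\equiv1$ and the first $q$ regressors sum to one. So for bounded regressors the lower bound holds in a model that contains an intercept.

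\section{Proofs}\label{sec5}

The constant $C$ may change from line to line. Except in Section \ref{pT1}, $m$ is large. Note that \eqref{range} gives $m\ge\ell^4$.

\subsection{Proof of Theorem \ref{T1}}\label{pT1}

Under $H_0$ we have $\hat\eps(\bbeta_0)=\eps$, so the theorem follows from the next lemma.

\begin{lemma}\label{L1}
Let \ref{A1} and \ref{A2} hold. Under either hypothesis and for every $x>1$,
\[
P\big(Z^\iota_{s,t}(\eps)+\log(w_s\omega_\iota)>\log x\ \text{ for some $\iota$ and $s<t$}\big)\le1/x .
\]
\end{lemma}

\begin{proof}
We show that $\exp Z^\iota_{s,t}(\eps)$, $t\ge s$, is a supermartingale with initial value one. Ville's inequality, conditionally on $\mathcal F_s$, then bounds the probability for given $s$ and $\iota$ by $\E(w_s)\omega_\iota/x$, and these bounds sum to at most $1/x$.

We drop the index $t$. From \eqref{rec},
\begin{align}
\Phi_t-\Phi_{t-1}&=a^2+2ga(u-a)+g^2h(u-a)^2\notag\\
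&=g^2hu^2+2g(1-gh)au-(2g-1-g^2h)a^2.\label{inc}
\end{align}
Also $\lambda:=\Lambda_t-\Lambda_{t-1}=-\log(1-h)\ge h$. The quantities $a,g,h$ are $\mathcal F_{t-1}$-measurable. Write $e^{A\eps^2}$ as the expectation of $e^{\sqrt{2A}\,\xi\eps}$ over an independent standard normal $\xi$. Then \ref{A2} gives, for $0\le A<1/2$,
\begin{equation}\label{sg}
\log\E\big(e^{A\eps_t^2+B\eps_t}\mid\mathcal F_{t-1}\big)\le-\tfrac12\log(1-2A)+\frac{B^2}{2(1-2A)} .
\end{equation}

For Type I take $A=h/2$ and $B=(1-h)a$. The right side of \eqref{sg} is $\lambda/2+(1-h)a^2/2$, which is exactly what the increment of $Z$ subtracts.

For Type III the increment of $\Phi+G$ is $hu^2+2(1-h)au$. With $A=\eta h\le1/4$ and $B=2\eta(1-h)a$, the right side of \eqref{sg} is at most $\eta h+2\eta^2h+4\eta^2(1-h)a^2$. The increment of $Z$ subtracts at least this amount.

For Type II put $d=\sqrt{1-h}=e^{-\lambda/2}$ and $g_0=1/(1+d)$, so that $g=\eta+(1-\eta)g_0\in[g_0,1]$. The function $g\mapsto2g-1-g^2h$ is concave, vanishes at $g_0$ and equals $d^2$ at $1$. Moreover $1-g_0h=d$ and $g_0^2h=\tanh(\lambda/4)\le\lambda/4$. Hence
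\begin{equation}\label{gain}
2g-1-g^2h\ge\eta d^2,\qquad 0\le g(1-gh)\le d,\qquad g^2h\le(\tfrac14+3\eta)\lambda .
\end{equation}
Take $A=\eta g^2h/4$ and $B=\eta g(1-gh)a/2$. Since $2A\le\eta/2$, the right side of \eqref{sg} is at most
\[
(1+\eta)A+B^2\le\tfrac\eta4\big((\tfrac14+7\eta)\lambda+\eta d^2a^2\big).
\]
By \eqref{inc} and \eqref{gain}, the increment of $Z$ subtracts at least this amount.
\end{proof}

\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}\label{pT2}

We work on $\cR$. ``With high probability'' means outside an event whose probability tends to zero uniformly over the class considered. On $\cR$ every $\Lambda_t$ with $\bV\ge\bI$ and $t\le n$ is at most $p\log(1+nR^2)\le C\ell$. From now on $\eta$ is the power of two with $r/(2\ell)<\eta\le r/\ell$. Thus
\[
\eta\ell\le r,\qquad (\log\ell)/\eta\le2r .
\]
Call a sequence $u$ \emph{admissible at $t$} if $Z^\iota_{s,t'}(u)\le\log(\ell/(w_s\omega_\iota))$ for all $\iota$ and all $s<t'\le t$. Call $\bb$ admissible if $\hat\eps(\bb)$ is. If $\tp>t>m$, some $\bb$ is admissible at $t$. By Lemma \ref{L1}, with high probability $\eps$ is admissible at all times, and we assume this below.

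Two elementary facts will be used. For positive definite matrices,
\begin{equation}\label{order}
\mathbf M'\le\mathbf M\quad\Longrightarrow\quad\mathbf M\le(\det\mathbf M/\det\mathbf M')\,\mathbf M'.
\end{equation}
Next, the smallest eigenvalue of $\bB\ge0$ is at most $\|\bdelta\|_{\bB}^2/|\bdelta|^2$. So for $\rho\ge|\bdelta|^{-2}$,
\begin{equation}\label{det}
\log\det(\bI+\bB/\rho)\le\log(1+\|\bdelta\|_{\bB}^2)+(p-1)\log(1+|\bdelta|^2\operatorname{tr}\bB).
\end{equation}

\begin{lemma}\label{L2}
Let $s<t\le n$ and $w_s\ge\ell^{-3}$. Suppose that $\bbeta_i=\bbeta$ for $s<i\le t$ and that $\bb$ is admissible at $t$. Put $\bdelta=\bbeta-\bb$ and $\bV=\bV_{s,j,l}$. If $j$, $l$ and $\|\bdelta\|_{\bV}^2$ are at most $C_0\ell$, then
\[
\|\bdelta\|^2_{\bB_{s,t}}\le\log\frac{\det(\bV+\bB_{s,t})}{\det\bV}+Cr,
\]
where $C$ also depends on $C_0$.
\end{lemma}

\begin{proof}
Choose $\bz\in\mathbb Z^p$ with $|2\bz-\bV^{1/2}\bdelta|\le\sqrt p$. Let $\be_i$ be the Type II recursion with index $\bz$ and input $\hat\eps_i(\bb)=\eps_i+\bx_i^T\bdelta$. Let $\be_i'$ be the one with index $-\bz$ and input $\eps_i$. Both labels have $\log(1/\omega_\iota)\le C\log\ell$. By admissibility, both $\|\be_t\|^2_{\bV_t}$ and $\|\be'_t\|^2_{\bV_t}$ are at most
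\[
|\bz|^2+(\tfrac14+7\eta)\Lambda_t+\frac{C\log\ell}\eta\le\tfrac14\big(\|\bdelta\|_{\bV}^2+\Lambda_t+Cr\big).
\]
The difference $\be_i-\be_i'-\bdelta$ follows \eqref{rec} with input zero. By \eqref{inc} and \eqref{gain} its $\bV_i$-norm does not increase, and at $i=s$ this norm is at most $\sqrt p$. The triangle inequality gives
\[
\|\bdelta\|_{\bV_t}\le\big(\|\bdelta\|_{\bV}^2+\Lambda_t+Cr\big)^{1/2}+\sqrt p .
\]
Square this and subtract $\|\bdelta\|_{\bV}^2$. The cross term is $O(\sqrt\ell)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{T2}}

Let $\nu<t\le n$ and let $\bb$ be admissible at $t$. Put $\bdelta_0=\bbeta_0-\bb$ and $\bdelta=\bbeta_*-\bb$. Then
\[
D_t\le\|\bdelta_0\|^2_{\bB_{0,\nu}}+\|\bdelta\|^2_{\bB_{\nu,t}} .
\]
We bound the two terms on an event of high probability that does not depend on $t$ or $\bb$.

\smallskip\noindent
\emph{Step 1: before the change.} The Type I test with $s=0$ and $j=0$ shows that $Q_{0,\nu}(\bb)$ and $Q_{0,\nu}(\bbeta_0)$ are at most $C\ell$. Hence $\|\bB_{0,\nu}\bdelta_0\|^2_{(\bI+\bB_{0,\nu})^{-1}}\le C\ell$. Since $\bB_{0,\nu}\ge(m/K)\bI\ge\bI$,
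\begin{equation}\label{crude}
\|\bdelta_0\|^2_{\bI+\bB_{0,\nu}}\le C\ell,\qquad|\bdelta_0|^2\le C\ell/m,\qquad|\bdelta|\le K+1 .
\end{equation}
We claim that
\begin{equation}\label{pre}
\|\bdelta_0\|^2_{\bB_{0,\nu}}\le(p-1)\log\big((1+N/m)R^2\big)+Cr .
\end{equation}
If $|\bdelta_0|^2\le1/(nR^2)$, the left side is at most one. Otherwise let $j\ge0$ be minimal with $2^j\ge|\bdelta_0|^{-2}$. Then $j\le C\ell$ and $2^j|\bdelta_0|^2\le C$. Apply Lemma \ref{L2} on $(0,\nu]$ with $\bV=\bV_{0,j,0}=2^j\bI$. Now \eqref{det}, \eqref{crude} and $\operatorname{tr}\bB_{0,\nu}\le(m+N)R^2$ give \eqref{pre}.

\smallskip\noindent
\emph{Step 2: from the change until the design has grown.} If $|\bdelta|^2\le1/(nR^2)$, then $\|\bdelta\|^2_{\bB_{\nu,t}}\le1$ and nothing remains to be shown. Otherwise let $j\ge0$ be minimal with $\rho:=2^j\ge|\bdelta|^{-2}$. Again $j\le C\ell$ and $\rho|\bdelta|^2\le C$.

Let $s_1$ be the first $s\ge\nu$ with $\Gamma_s^2>\Gamma^2_{s-1}$. This is a stopping time, possibly infinite. By \eqref{order},
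\begin{equation}\label{micro}
\bI+\bB_{0,t'}\le e(\bI+\bB_{0,\nu})\qquad\text{for }\nu\le t'\le s_1 .
\end{equation}
Put $\bS_{t'}=\sum_{\nu<i\le t'}\bx_i\eps_i$. With high probability, for all $\nu\le t'\le s_1$,
\begin{equation}\label{noise}
-\bDelta^T\bS_{t'}\le\frac\eta2\|\bDelta\|^2_{\bB_{\nu,t'}}+\frac{\log\ell}\eta,\qquad
\|\bS_{t'}\|^2_{(\bI+\bB_{0,\nu})^{-1}}\le\log\ell .
\end{equation}
The first bound is Ville's inequality. The second is Doob's inequality, because by \eqref{micro} the stopped squared norm has expectation at most $ep$.

Take $t'=t\wedge s_1$ and write $\bB'=\bB_{\nu,t'}$, $\bV'=\rho\bI+\bB'$ and $\Lambda'=\log\det(\bV'/\rho)$. The sequence $\Gamma^1$ gives $\log(1/w_\nu)\le\log N+C\log\ell$. The Type I test started at $\nu$ therefore yields
\[
\Lambda'+2\log N+C\log\ell\ \ge\ \|\bB'\bdelta+\bS_{t'}\|^2_{\bV'^{-1}}\ \ge\ \|\bdelta\|^2_{\bB'}+2\bdelta^T\bS_{t'}-\rho|\bdelta|^2 .
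\]
The second inequality is $\|\mathbf v\|^2_{\bV'^{-1}}\ge2\bdelta^T\mathbf v-\|\bdelta\|^2_{\bV'}$. Now $\bdelta=\bDelta+\bdelta_0$. By \eqref{crude} and \eqref{noise} we have $|\bdelta_0^T\bS_{t'}|\le Cr$. By \eqref{crude} and \eqref{micro} we have $\|\bDelta\|^2_{\bB'}\le2\|\bdelta\|^2_{\bB'}+C\ell$. Thus $2\bdelta^T\bS_{t'}\ge-2\eta\|\bdelta\|_{\bB'}^2-Cr$. Since $\Lambda'+2\log N\le C\ell$, it follows that
\begin{equation}\label{first}
\|\bdelta\|^2_{\bB'}\le2\log N+\Lambda'+Cr .
\end{equation}

\smallskip\noindent
\emph{Step 3: the remaining observations.} Suppose that $t>s_1$. The jump of $\Gamma^2$ gives $w_{s_1}\ge\ell^{-3}$. Let $l=\lceil\Lambda'\rceil$ and $\bV=\bV_{s_1,j,l}$. By definition $\bV\ge\bV'$ and $\det\bV\le e\det\bV'$. So $\bV\le e\bV'$ by \eqref{order}, and $\|\bdelta\|^2_{\bV}\le C\ell$ by \eqref{first}. The ratio $\det(\bV+\bB)/\det\bV$ is nonincreasing in $\bV$, so Lemma \ref{L2} gives
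\[
\|\bdelta\|^2_{\bB_{s_1,t}}\le\log\frac{\det(\bV'+\bB_{s_1,t})}{\det\bV'}+Cr .
\]
Add this to \eqref{first}. Whether or not $t>s_1$, we obtain
\begin{equation}\label{post}
\|\bdelta\|^2_{\bB_{\nu,t}}\le2\log N+\log\det(\bI+\bB_{\nu,t}/\rho)+Cr .
\end{equation}
In particular the left side is at most $C\ell$. By \eqref{det} the determinant term is then at most $(p-1)\log(nR^2)+C\log\ell$. Together with \eqref{pre} this gives $D_t\le D^*+Cr$. Take $t=(\tp-1)\wedge n$; if this time is at most $\nu$, the loss is zero. \hfill$\square$

\subsubsection*{Proof of Corollary \ref{C1}}

Since $d=O(\ell)$, we have $\nu+d\le n$. If $\tp>\nu+d$, some $\bb$ is admissible at $\nu+d$. By \eqref{crude}, $\bdelta\to\bDelta$. The left side of \eqref{post} is therefore $2\log k^*+\kappa\ell+o_P(\ell)$. As $\rho\ge1$, the right side is $2\log k^*+o_P(\ell)$. So this event has probability tending to zero. \hfill$\square$

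\subsection{Proof of Theorem \ref{T3}}

\begin{lemma}\label{L3}
Run a regulator with $1\le R_0\le R$ for $M$ steps, where $(m+N)/(3p)\le M\le n$. Let its observations be $y_t=\mu_t+\eps_t$ with $\mu_t=\gamma A_t(\zeta-v_{t-1})$, where $\zeta\sim N(0,\ell^{-2})$ and the $\eps_t\sim N(0,1)$ are independent. Put $X=\gamma^2MR_0^2/\ell^2$ and $\Theta=\E\sum\mu_t^2$. The following hold uniformly in $\gamma$, $R_0$ and $M$.
\begin{enumerate}[(i)]
\item $\sum A_t^2\ge MR_0^2/2$ and $\log(1+X/2)\le\Theta\le2\log(1+X)$.
\item The law of $(y_t)$ has total variation distance $o(1)$ from $N(\mathbf0,\bI)$.
\item $\sum\mu_t^2=\Theta+O_P(\sqrt\ell)$ and $P(\max_t|v_t|>1/4)\to0$.
\item Let $\bx_t=A_t(\bff_j,a+v_{t-1})$ for a constant $a$, and let $\bB\ge\sum\bx_t\bx_t^T$ be positive definite. Put $\bar\bx=\sum A_t\bx_t/\sum A_t^2$. Then $\|\bar\bx\|^2_{\bB^{-1}}\le1/\sum A_t^2$ and
\[
\Big\|\sum\bx_t\mu_t\Big\|_{\bB^{-1}}\le O_P(1)+\gamma^{-1}\|(\mathbf0,1)\|_{\bB^{-1}}\sum\mu_t^2 .
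\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Gaussian updating formula, $\zeta$ given $y_1,\ldots,y_t$ is $N(v_t,1/J_t)$. So the $y_t$ are independent $N(0,1+\theta_t)$ variables, where
\[
\theta_t=\E\mu_t^2=\gamma^2A_t^2/J_{t-1}\le\ell^{-2},\qquad J_t=(1+\theta_t)J_{t-1}.
\]
We have $A_1\ge1$, and $J_t$ grows by the factor $1+\ell^{-2}$ as long as $A_t<R_0$. Hence $A_t=R_0$ after $O(\ell^3)=o(M)$ steps. Together with $\log(J_M/J_0)\le\sum\theta_t\le2\log(J_M/J_0)$ this proves (i). In particular $\Theta\le C\ell$.

The Kullback--Leibler divergence in (ii) is at most $\sum\theta_t^2/4\le C/\ell$, and Pinsker's inequality applies.

The $\mu_t$ are jointly Gaussian and centered, with $\E\mu_s\mu_t=\gamma^2A_sA_t/J_{t-1}$ for $s\le t$. Therefore
\[
\textnormal{Var}\Big(\sum\mu_t^2\Big)\le4\sum_t\gamma^2A_t^2J_t/J_{t-1}^2\le8\Theta .
\]
Also $(v_t)$ is a martingale with $\E v_t^2\le\ell^{-2}$. The inequalities of Chebyshev and Doob give (iii).

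For any numbers $u_t$ we have
\begin{equation}\label{proj}
\Big\|\sum\bx_tu_t\Big\|^2_{\bB^{-1}}\le\sum u_t^2 .
\end{equation}
With $u_t=A_t$ this is the bound on $\bar\bx$. Write $\bar\bx=(\bff_j,a+\bar v)$. Since $\sum A_t^2(v_{t-1}-\bar v)=0$,
\[
\sum\bx_t\mu_t=\bar\bx\sum A_t\mu_t-(\mathbf0,1)\,\gamma\sum A_t^2(v_{t-1}-\bar v)^2 .
\]
The last sum does not decrease if $\bar v$ is replaced by $\zeta$, so it is at most $\gamma^{-2}\sum\mu_t^2$. Finally $J_{t-1}\ge J_t/2\ge\frac12\gamma^2\sum_{s\le t}A_s^2$, and hence
\[
\E\Big|\sum A_t\mu_t\Big|\le\sum\gamma A_t^2/\sqrt{J_{t-1}}\le3\Big(\sum A_t^2\Big)^{1/2}.
\]
This proves (iv).
\end{proof}

\subsubsection*{Proof of Theorem \ref{T3}}

We use the rule of Section \ref{sec4} and consider the data up to time $n'$. Let $P_0$ be their law for $\bbeta_i\equiv\mathbf0$, under which the $y_i$ are i.i.d.\ standard normal. Assume first that $N>\ell^2$.

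\smallskip\noindent
\emph{Step 1: approximation of the alternatives.} For $0\le s<N_1$ let $\mathbb Q_s$ be the joint law of the parameters \eqref{prior} and the data when the change occurs after $s\wedge T$ steps of Stage 2. On $\{T>s\}$ it agrees with the model in which $k^*=\lfloor N/2\rfloor+s+1\le N$.

Let $\mathbb Q_s'$ be obtained by altering the conditional means of the responses as follows. They are $0$ in Stage 0. In Stage 2 they are $0$ before the change and $1$ after it. Under $\mathbb Q'_s$ the responses of different stages are independent, and Lemma \ref{L3} applies to each regulator. Moreover $\E(T\wedge N_1-s)^+\le C\ell$, by comparison with the first passage over $c_N$ of a random walk with drift $1/2$.

The divergence of $\mathbb Q_s'$ from $\mathbb Q_s$ is half the expected sum of the squared differences of the means. Hence it is at most
\[
m\gamma_0^2+N_1\gamma_0^2\,\E(\zeta_1-v^\circ)^2+C\ell\,\E(\zeta_1'-v^\circ)^2\le C/\ell .
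\]
Here we used $\gamma_0^2\E(\zeta_1-v^\circ)^2\le1/\sum A_t^2\le C/(m+N)$ and $\E(\zeta_1'-v^\circ)^2\le2\ell^{-2}$.

Let $\mathbb Q_s''$ be the law of the data when, in addition, the responses in Stages 1 and 3 are i.i.d.\ standard normal. By Lemma \ref{L3}(ii), the laws of the data under $\mathbb Q_s$, $\mathbb Q'_s$ and $\mathbb Q''_s$ differ by $o(1)$ in total variation, uniformly in $s$.

\smallskip\noindent
\emph{Step 2: the change is missed.} Under $P_0$, the excursions of Page's chart have bounded mean length, and each ends above $c_N$ with probability at least a constant multiple of $e^{-c_N}$. This gives the classical bound $\E_0T\le C_0e^{c_N}$ with an absolute constant $C_0\ge1$; see \citet[Chapter II]{Si}. Choose $C_\alpha=2C_0/(1-\alpha)$. Then $P_0(T>N_1)\le(1-\alpha)/2$.

For a window of length $d\le2c_N-5r$, the sum of the $y_i-\frac12$ reaches $c_N$ with $P_0$-probability at most
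\[
\exp\Big(-\frac{(c_N+d/2)^2}{2d}\Big)=\exp\Big(-c_N-\frac{(c_N-d/2)^2}{2d}\Big)\le e^{-c_N}\ell^{-25/16},
\]
because $d\le2\ell$. There are at most $2\ell N_1$ such windows within $N_1$ steps. So with $P_0$-probability $1-o(1)$ none of them reaches $c_N$.

Let $F_s=\{s<T\le N_1,\ T-s\ge2c_N-5r\}$. On $F_s$ the density of $\mathbb Q_s''$ with respect to $P_0$ is $\exp\sum_{s<i\le T}(y_{m_1+i}-\frac12)$. For the window that triggers the chart this is at least $e^{c_N}$. Therefore
\[
\frac1{N_1}\sum_{s<N_1}\mathbb Q_s''(\tau>n',F_s)\ge\frac{e^{c_N}}{N_1}\Big(\frac{1-\alpha}2-o(1)\Big)=\frac{1-\alpha}{2C_\alpha}-o(1).
\]
By Step 1 there is an $s$ with
\begin{equation}\label{miss}
\mathbb Q_s(\tau>n',F_s)\ge\frac{1-\alpha}{2C_\alpha}-o(1).
\end{equation}

\smallskip\noindent
\emph{Step 3: the misfit.} Put $\mu_i=\bx_i^T\bbeta_i$ and $\bB=\bB_{0,n'}$. Then
\begin{equation}\label{Dproj}
D_{n'}=\sum_{i\le n'}\mu_i^2-\Big\|\sum_{i\le n'}\bx_i\mu_i\Big\|^2_{\bB^{-1}} .
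\end{equation}
We argue under $\mathbb Q_s'$, on $F_s$, and outside an event of probability $o(1)$. By Lemma \ref{L3}(iii), $\cR$ holds, and $|\bDelta|\le K$ by \eqref{prior}.

By Lemma \ref{L3}(i) and (iii), Stage 1 contributes at least $q\log((1+N/m)R^2)-Cr$ to $\sum\mu_i^2$, and Stage 3 contributes at least $q\log(nR^2)-Cr$. Stage 2 contributes at least $(T-s)(1+\zeta_1'-v^\circ)^2\ge2\log N-Cr$. Thus $\sum\mu_i^2\ge D^*-Cr$.

It remains to show that the norm in \eqref{Dproj} is $O_P(1)$. We treat each part of the sum separately. Stage 0 and the part of Stage 2 before the change have $\E\sum\mu_i^2\le C/\ell$, so \eqref{proj} applies. The rest of Stage 2 has Euclidean norm $O_P(\ell)$, while $\bB\ge(\ell^4/K)\bI$.

For the regulators, consider the vectors $\bar\bx$ of the first blocks of Stages 1 and 3. They differ by a multiple of $(\mathbf0,1)$ of length at least $1/2$. By Lemma \ref{L3}(i) and (iv),
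\[
\|(\mathbf0,1)\|_{\bB^{-1}}\le C\big((m+N)R^2\big)^{-1/2}.
\]
For a block of Stage 3, the last term in Lemma \ref{L3}(iv) is then $O_P(\ell/\sqrt m)$. For a block of Stage 1 it is $O_P(Y^{-1/2}\log(1+Y))=O_P(1)$, where $Y=\gamma_0^2(m+N)R^2$.

Hence $D_{n'}\ge D^*-Cr$. By Step 1 these conclusions also hold under $\mathbb Q_s$. On $\{\tau>n'\}$ we have $L_n(\tau)\ge D_{n'}$. So \eqref{miss} gives the assertion on average over \eqref{prior} restricted to $|\bDelta|\le K$, and therefore for some fixed parameters.

If $N\le\ell^2$, let the change occur at the start of Stage 3. Step 1 then shows that the law of the data is within $o(1)$ of $P_0$, so $\tau>n'$ has probability at least $1-\alpha-o(1)$. Step 3 applies without Stage 2, and $2\log N\le4\log\ell$ is absorbed in $Cr$. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}\label{pT4}

We keep the conventions of Section \ref{pT2} and condition on $\mathcal F_0$. The design and the $D_t$ are then deterministic. Put
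\begin{align*}
Q^\eps_{s,t}&=\Big\|\sum_{s<i\le t}\bx_i\eps_i\Big\|^2_{(\bI+\bB_{s,t})^{-1}},\\
Q^\mu_{s,t}(\bb)&=\Big\|\sum_{s<i\le t}\bx_i\bx_i^T(\bbeta_i-\bb)\Big\|^2_{(\bI+\bB_{s,t})^{-1}}.
\end{align*}
By \ref{A2} the errors after time $s$ have conditional covariance matrix at most $\bI$, so $\E(Q^\eps_{s,t}\mid\mathcal F_s)\le p$.

\begin{lemma}\label{L4}
For every fixed $s$ and $x>0$,
\[
P\Big(\max_{s<t\le n}Q^\eps_{s,t}>x\Big)\le\ell^C\exp(-e^{-2\eta}x/2).
\]
\end{lemma}

\begin{proof}
Group the times $t$ by the value of $\lfloor\eta^{-1}\log\det(\bI+\bB_{s,t})\rfloor$. There are at most $C\ell/\eta$ groups. Let $\bar t$ be the last time of a group and $U_t=\|\sum_{s<i\le t}\bx_i\eps_i\|^2_{(\bI+\bB_{s,\bar t})^{-1}}$. By \eqref{order}, $Q^\eps_{s,t}\le e^\eta U_t$ within the group. The process $\exp(e^{-\eta}U_t/2)$, $t\le\bar t$, is a submartingale. The Gaussian representation used for \eqref{sg} bounds its final expectation by $(1-e^{-\eta})^{-p/2}$. Apply Doob's inequality and sum over the groups.
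\end{proof}

The next lemma is where the Type III test is used. It replaces a bound of order $\ell$ by one of order $r$.

\begin{lemma}\label{L5}
Let $s$ be a stopping time and let $t\le n$ be deterministic. With high probability, on $\{s<t,\ w_s\ge\ell^{-3}\}$, every $\bb$ that is admissible at $t$ satisfies $Q^\mu_{s,t}(\bb)\le Cr$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_s$. Write $\Phi(u)$, $G(u)$ and $H$ for the Type III quantities at time $t$. Here $H\le\Lambda_t\le C\ell$ is deterministic, and $G(u)=|Wu|^2$ for a deterministic linear map $W$. For $g=1$, \eqref{inc} reads $\Phi_i-\Phi_{i-1}=u_i^2-(1-h_i)(u_i-a_i)^2$. So $\sum(1-h_i)(u_i-a_i)^2\le\sum u_i^2$, and $W$ has operator norm at most $2$.

Again by \eqref{inc},
\[
\Phi(\eps)+G(\eps)-H=\sum_{s<i\le t}\big\{h_i(\eps_i^2-1)+2(1-h_i)a_i\eps_i\big\}.
\]
By \ref{A2} and \ref{A4}, the compensator of this sum lies in $[-H\ell^{-1/2},0]$. In particular $\E G(\eps)\le H$. The errors have bounded conditional fourth moments, so the martingale part has variance at most $C(H+\E G(\eps))\le C\ell$. Since $\E\Phi(\eps)\le p$, we get $G(\eps)=H+O_P(\sqrt\ell)$.

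The vectors $\hat\eps(\bb)-\eps$ lie in a deterministic space of dimension at most $p+1$. Let $\Pi$ be the orthogonal projection onto its image under $W$. Then
\[
G(\hat\eps(\bb))\ge G(\eps)-|\Pi W\eps|^2\quad\text{for all }\bb,\qquad \E|\Pi W\eps|^2\le4(p+1).
\]
So with high probability $G(\hat\eps(\bb))\ge H-r$ for all $\bb$, and $Q^\eps_{s,t}\le r$. For an admissible $\bb$, the Type III test now gives
\[
Q_{s,t}(\bb)=\Phi(\hat\eps(\bb))\le\frac{C\log\ell}\eta+8\eta H+r\le Cr .
\]
Finally, $Q^\mu_{s,t}(\bb)\le2Q_{s,t}(\bb)+2Q^\eps_{s,t}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{T4}}

\emph{Step 1: Page's statistic sets a record.} For $s<t\le\nu$ we have $\widehat Q(s,t)\le Q^\eps_{0,s}+Q^\eps_{s,t}$. Apply Lemma \ref{L4} at the start $0$ and at the fewer than $N$ starts in $[m,\nu)$. With high probability,
\begin{equation}\label{record}
\max_{m<t\le\nu}\widehat Q_P(t)\le2\log N+C_2r
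\end{equation}
for some constant $C_2$. Put $C_1=C_2+5$ and $x=2\log N+C_1r\le3\ell$. If $D_n<x$, both assertions are trivial. So assume that $D_{t_1}\ge x$.

Let $t>\nu$. Since $\|\bB\bdelta\|^2_{(\bI+\bB)^{-1}}\ge\|\bdelta\|_{\bB}^2-|\bdelta|^2$ and $|\bbeta_0-\bb|^2\le KM_t(\bb)/m$, every $\bb$ satisfies
\[
Q^\mu_{0,\nu}(\bb)+Q^\mu_{\nu,t}(\bb)\ge(1-3K/m)D_t-2K^2 .
\]
By the triangle inequality,
\begin{equation}\label{signal}
\widehat Q(\nu,t)^{1/2}\ge\big((1-3K/m)D_t-2K^2\big)_+^{1/2}-\big(Q^\eps_{0,\nu}+Q^\eps_{\nu,t}\big)^{1/2}.
\end{equation}
With high probability $Q^\eps_{0,\nu}+Q^\eps_{\nu,t_1}\le\log\ell$. Then $\widehat Q_P(t_1)\ge x-4r$, which exceeds the right side of \eqref{record} by $r$.

Let $s$ be the first time after $\nu$ at which $\Gamma^3$ jumps. We have shown that, with high probability, $s\le t_1$. Moreover $\Gamma^3_{s-1}\le3\ell$ by \eqref{record}, so $w_s\ge\ell^{-3}$.

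\smallskip\noindent
\emph{Step 2: the record is confirmed.} Let $t_2$ be the first time with $D_{t_2}>D_{t_1}+C_3r$, where $C_3$ is chosen below. We may assume that $t_2\le n$. Suppose that $\tp>t_2$ and let $\bb$ be admissible at $t_2$.

Let $\bb_1$ minimize $M_{t_1}$. Lemma \ref{L5} on $(0,t_1]$ and $\bB_{0,t_1}\ge\bI$ give
\[
M_{t_1}(\bb)-D_{t_1}=\|\bb-\bb_1\|^2_{\bB_{0,t_1}}\le2Q^\mu_{0,t_1}(\bb)\le Cr .
\]
Lemma \ref{L5} on $(s,t_2]$ and \eqref{crude} give
\[
\|\bbeta_*-\bb\|^2_{\bB_{s,t_2}}\le Q^\mu_{s,t_2}(\bb)+|\bbeta_*-\bb|^2\le Cr .
\]
Since $\nu<s\le t_1$, it follows that $D_{t_2}\le M_{t_2}(\bb)\le D_{t_1}+Cr$, with $C$ not depending on $C_3$. For $C_3\ge C$ this is impossible. Hence $\tp\le t_2$ with high probability, and $L_n(\tp)\le D_{t_1}+C_3r$.

Finally let $R=K$. The minimizer $\bb$ of $M_{t_1-1}$ satisfies $|\bb-\bbeta_0|^2\le Kx/m\le1$. Thus $D_{t_1}\le M_{t_1}(\bb)\le x+K^2(K+1)^2$, which gives the second assertion. \hfill$\square$

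\medskip
The remark after Theorem \ref{T5} follows from the same estimates. By Lemma \ref{L4}, $Q^\eps_{0,m}+\max_{t\le n}Q^\eps_{m,t}\le C\log\ell$ with high probability. Consider the rule that stops when $\widehat Q(m,t)$ exceeds this bound. On exogenous designs in $\cR$ its probability of a false alarm up to time $n$ tends to zero. For $k^*=1$ its loss is $O(\log\ell)$ with high probability, by \eqref{signal}.

\subsection{Proof of Theorem \ref{T5}}

In both parts $\bbeta_0=\mathbf0$, and the training regressors cycle through the points $(\bff_j,\pm1)$.

\smallskip\noindent
a) We use a change of measure as in \citet{Lai}. Let $\bx_i=(\bff_1,0)$ for $i>m$ and $\bbeta_*=(\bff_1,0)$, so that the mean changes from $0$ to $1$. Put $d=\lfloor2\log N-4r\rfloor$. We may assume that $d\ge1$.

There are at least $N/d$ values $\nu=m+jd$ with $j\ge0$ and $k^*\le N$. The events $\{\nu<\tau\le\nu+d\}$ are disjoint, so one of them has null probability at most $d/N$. Under a change at that $\nu$, the log-likelihood ratio at time $\nu+d$ is $N(d/2,d)$. Its variance is $o(r^2)$, so
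\[
P(\nu<\tau\le\nu+d)\le e^{d/2+r}d/N+o(1)=o(1).
\]
Also $P(\tau\le\nu)\le\alpha+o(1)$. Finally $\nu+d\le n$, and $D_{\nu+d}\ge d-Kd^2/m\ge d-1$ by \eqref{Dproj} with $\nu+d$ in place of $n'$.

\smallskip\noindent
b) Let $\zeta\sim N(0,\ell^{-2})$. Run a regulator with $\gamma=R_0=1$ for $n-m$ steps on the auxiliary observations $\zeta-v_{t-1}+\xi_t$. Here the $\xi_t$ are standard normal, and $\zeta$, the $\xi_t$ and the errors are all independent. Then $A_t\equiv1$ and $J_t=\ell^2+t$. Put $\kappa=(1-\alpha)/\sqrt\ell$, $k^*=1$ and
\[
\bx_{m+t}=(\bff_1,v_{t-1}),\qquad\bbeta_*=\sqrt\kappa\,(\zeta\bff_1,-1).
\]
Given $\zeta$ and $(\xi_t)$, the design is deterministic. By Lemma \ref{L3} and \eqref{Dproj}, with probability tending to one it lies in $\cR$, $|\bDelta|\le K$, and $D_n\ge\kappa\ell/2$.

Let $\mathbb Q$ be the law of the data, averaged over $\zeta$ and $(\xi_t)$. Define a null model $P_0$ as follows. Each regressor is drawn from its conditional law under $\mathbb Q$ given the past data, and each response is an independent standard normal variable. This model satisfies \ref{A1} and \ref{A2} with $\bbeta_i\equiv\mathbf0$.

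Under $\mathbb Q$, given the past data and $\bx_{m+t}$, the variable $\zeta$ is normal with precision $J_{t-1}+\kappa(t-1)$. So $y_{m+t}$ is conditionally $N(\hat\mu_t,1+\theta_t')$, where
\[
\theta_t'=\frac\kappa{J_{t-1}+\kappa(t-1)},\qquad
\E\hat\mu_t^2=\frac\kappa{J_{t-1}}-\theta_t'\le\frac{\kappa^2}{J_{t-1}} .
\]
By the chain rule, the divergence of $\mathbb Q$ from $P_0$ is at most
\[
\sum_t\big(\tfrac12\E\hat\mu_t^2+\tfrac14\theta_t'^2\big)\le\kappa^2\sum_tJ_{t-1}^{-1}\le\kappa^2\ell=(1-\alpha)^2 .
\]
Pinsker's inequality gives $\mathbb Q(\tau>n)\ge(1-\alpha)(1-2^{-1/2})$. Since $1-2^{-1/2}>1/4$, some value of $\zeta$ and $(\xi_t)$ has the required properties. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
\emph{Advances in Neural Information Processing Systems}, 24, 2011.

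\bibitem[Aue et~al.(2006)]{AHHK}
A.~Aue, L.~Horv\'ath, M.~Hu\v{s}kov\'a and P.~Kokoszka.
Change-point monitoring in linear models.
\emph{Econometrics Journal}, 9:373--403, 2006.

\bibitem[Aue and Kirch(2024)]{AK}
A.~Aue and C.~Kirch.
The state of cumulative sum sequential changepoint testing 70 years after Page.
\emph{Biometrika}, 111:367--391, 2024.

\bibitem[Bastian and Kutta(2025)]{BK}
P.~Bastian and T.~Kutta.
TWIN: Two window inspection for online change point detection.
arXiv:2510.11348, 2025.

\bibitem[Bastian et~al.(2026)]{BKL}
P.~Bastian, T.~Kutta and S.~Langer.
Sequential monitoring of concept drift with neural networks.
arXiv:2612.01521, 2026.

\bibitem[Chu et~al.(1996)]{CSW}
C.S.J.~Chu, M.~Stinchcombe and H.~White.
Monitoring structural change.
\emph{Econometrica}, 64:1045--1065, 1996.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL}
V.H.~de~la Pe\~na, M.J.~Klass and T.L.~Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
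\emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Fremdt(2015)]{F}
S.~Fremdt.
Page's sequential procedure for change-point detection in time series regression.
\emph{Statistics}, 49:128--155, 2015. arXiv:1308.1237.

\bibitem[G\"osmann et~al.(2021)]{GKD}
J.~G\"osmann, T.~Kley and H.~Dette.
A new approach for open-end sequential change point monitoring.
\emph{Journal of Time Series Analysis}, 42:63--84, 2021.

\bibitem[Hazan et~al.(2007)]{HAK}
E.~Hazan, A.~Agarwal and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Horv\'ath et~al.(2004)]{HHKS}
L.~Horv\'ath, M.~Hu\v{s}kov\'a, P.~Kokoszka and J.~Steinebach.
Monitoring changes in linear models.
\emph{Journal of Statistical Planning and Inference}, 126:225--251, 2004.

\bibitem[Khamaru et~al.(2021)]{Kh}
K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey and M.J.~Wainwright.
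Near-optimal inference in adaptive linear regression.
arXiv:2107.02266, 2021.

\bibitem[Kirch and Weber(2018)]{KW}
C.~Kirch and S.~Weber.
Modified sequential change point procedures based on estimating functions.
\emph{Electronic Journal of Statistics}, 12:1579--1613, 2018.

\bibitem[Lai(1998)]{Lai}
T.L.~Lai.
Information bounds and quick detection of parameter changes in stochastic systems.
\emph{IEEE Transactions on Information Theory}, 44:2917--2929, 1998.

\bibitem[Lai and Robbins(1979)]{LR}
T.L.~Lai and H.~Robbins.
Adaptive design and stochastic approximation.
\emph{Annals of Statistics}, 7:1196--1221, 1979.

\bibitem[Lai and Wei(1982)]{LW}
T.L.~Lai and C.Z.~Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem[Lattimore(2023)]{La}
T.~Lattimore.
A lower bound for linear and kernel regression with adaptive covariates.
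\emph{Proceedings of the 36th Conference on Learning Theory}, 2023.

\bibitem[Page(1954)]{Page}
E.S.~Page.
Continuous inspection schemes.
\emph{Biometrika}, 41:100--115, 1954.

\bibitem[Saha and Ramdas(2026)]{SR}
A.~Saha and A.~Ramdas.
Non-partitioned e-detectors for nonparametric sequential change detection.
arXiv:2607.28322, 2026.

\bibitem[Schalkwijk and Kailath(1966)]{SK}
J.P.M.~Schalkwijk and T.~Kailath.
A coding scheme for additive noise channels with feedback I: No bandwidth constraint.
\emph{IEEE Transactions on Information Theory}, 12:172--182, 1966.

\bibitem[Shekhar and Ramdas(2024)]{ShR}
S.~Shekhar and A.~Ramdas.
Reducing sequential change detection to sequential estimation.
\emph{Proceedings of the 41st International Conference on Machine Learning}, 2024.

\bibitem[Siegmund(1985)]{Si}
D.~Siegmund.
\emph{Sequential Analysis: Tests and Confidence Intervals}.
Springer, New York, 1985.

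\bibitem[Whitaker and Hamill(2002)]{WH}
J.S.~Whitaker and T.M.~Hamill.
Ensemble data assimilation without perturbed observations.
\emph{Monthly Weather Review}, 130:1913--1924, 2002.

\bibitem[Yu et~al.(2023)]{Yu}
Y.~Yu, O.H.~Madrid Padilla, D.~Wang and A.~Rinaldo.
A note on online change point detection.
\emph{Sequential Analysis}, 42:438--471, 2023.

\end{thebibliography}

\end{document}
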